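# The fixed-point iteration for Wasserstein barycenters need not converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\nu_1,\dots,\nu_k$ be absolutely continuous probabilities on $\mathbb R^d$ with finite second moments, one of them with a bounded density. Let $G$ push a probability forward by the weighted average of its optimal transport maps to the $\nu_j$. Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán proved that the iterates of $G$ are relatively compact and that their limit points are fixed points. We show that, for $d\ge4$, this cannot be improved to convergence. For every $k\ge2$ and all positive weights, we construct inputs and a starting point with smooth, rapidly decreasing densities whose iterates oscillate forever. The inputs and the starting point can be chosen so that finitely many integrals of the iterates accumulate exactly on a copy of any prescribed compact connected Euclidean set, while the objective approaches its limit as slowly as we wish. The supports in these examples are unbounded and have infinitely many components.

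*A.M.S. classification:* Primary 60B05. Secondary 47J25, 49Q22.

## 1. Introduction.

A descent method for a nonconvex problem may stop short of the minimum, but one expects it at least to settle somewhere. This paper examines that expectation for a standard method of averaging probability distributions.

Given probabilities $\nu_1,\dots,\nu_k$ on $\mathbb R^d$ and positive weights $\lambda_j$ with sum one, their barycenter [2] minimizes $V(\mu)=\sum_j\lambda_j\mathcal W_2^2(\mu,\nu_j)$. To approximate it, Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán [3] proposed the iteration
$$\mu_{n+1}=G(\mu_n),\qquad G(\mu)=\mathcal L\Big(\sum_j\lambda_jT_j(X)\Big),$$
where $X$ has law $\mu$ and $T_j$ is the optimal map from $\mu$ to $\nu_j$. Zemel and Panaretos [13] found the same scheme independently, as a gradient descent.

For absolutely continuous inputs, one of them with a bounded density, both papers show that every subsequence has a further subsequence converging to a fixed point of $G$. The whole sequence converges if the fixed point is unique, but uniqueness can fail [3, 5]. The extension to general costs in [11] is also a result about subsequences. For nondegenerate Gaussian inputs and starting point the whole sequence converges [3], at a linear rate [7].

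To our knowledge, it has remained undecided whether the whole sequence converges in general. The corresponding question for Lloyd's algorithm, a semi-discrete relative, is pointed out in [9]. It is answered affirmatively in [10] for compactly supported, globally subanalytic densities.

We give a negative answer for $G$ in every dimension $d\ge4$ (Theorem 2.1). Two inputs with densities in the Schwartz class suffice. The same examples show that the convergence of $V(\mu_n)$ admits no general rate, and that the square summability of the steps $\mathcal W_2(\mu_n,\mu_{n+1})$, which follows from [3], holds with no smaller exponent.

The closest earlier examples concern gradient descent for smooth functions (see [1]) and alternating projections onto nonconvex sets [6]. We borrow their plan of spiralling towards a level set. In those examples the function or the sets can be shaped freely around the spiral. Here we can choose only the inputs, and $V$ is always strictly convex with respect to mixtures.

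We start instead from a *reservoir*: two measures for which the iteration conserves finitely many masses and has one fixed point for each value of them in an open set. We then add *pumps*, which are pieces of the inputs with arbitrarily small mass. A pump waits for a prescribed time, changes the conserved masses by an amount that does not shrink with its own mass, and stops. It uses transfers that lower $V$ to pay for transfers that raise it, so it can move almost tangentially to a level set. A sequence of pumps produces the spiral.

Section 2 states the theorem and rewrites the iteration in terms of couplings. Section 3 studies the reservoir. Section 4 designs the routes followed by the transferred mass, Section 5 builds a pump, and Section 6 completes the proof.

We end with some notation. For $y\in\mathbb R^4$, we call $\bar y=(y_1,y_2)$ its planar part and $\hat y=(y_3,y_4)$ its transversal part. We identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$. The coordinate vectors are $e_i$. Statements about the points carrying a measure hold almost everywhere.

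## 2. The iteration as a motion of particles.

We use two facts from [3]. If the inputs and $\mu$ are absolutely continuous with finite second moments, then
$$V(\mu)\ge V(G(\mu))+\mathcal W_2^2(\mu,G(\mu))\tag{1}$$
(Proposition 3.3 there). If, in addition, $\nu_1$ has density at most $K$, then $G(\mu)$ has density at most $\lambda_1^{-d}K$ (Remark 3.2 there).

**Theorem 2.1.** *Let $d\ge4$, $k\ge2$ and positive weights $\lambda_j$ with sum one be given. Let $\Lambda\subset\mathbb R^p$ be nonempty, compact and connected, and let $a_n\downarrow0$. There exist probabilities $\nu_1,\dots,\nu_k,\mu_0$ on $\mathbb R^d$ with densities in the Schwartz class, and bounded continuous functions $f_1,\dots,f_p$, such that $\mu_n=G^n(\mu_0)$ has the following properties.*

*a) The set of limit points of $(\int f_1d\mu_n,\dots,\int f_pd\mu_n)$ is a translate of a positive multiple of $\Lambda$. In particular, if $\Lambda$ has more than one point, $\mu_n$ does not converge weakly.*

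*b) $V(\mu_n)-\lim_lV(\mu_l)\ge a_n$ for all large $n$.*

*c) $\sum_n\mathcal W_2^s(\mu_n,\mu_{n+1})=\infty$ for every $0<s<2$.*

By (1), the series in c) always converges for $s=2$. Since the iterates are relatively compact and their steps tend to zero, the limit set in a) is always compact and connected. Thus a) and c) are sharp.

A *state* is a finite measure $\gamma$ on $\mathbb R^4\times\mathbb R^4$ with finite second moments, under which $X=Y+Z$ has a density. We call its points $\omega=(Y,Z)$ *particles*. Let $\alpha,\beta$ be its marginals, and let $Y',Z'$ be the images of $X$ under the optimal maps to $\alpha,\beta$. We write $\Gamma\gamma$ for the distribution of $(Y',Z')$.

Normalize the total mass to one. Take for $\nu_1$ the dilation of $\alpha$ by $1/\lambda_1$, and for $\nu_2=\dots=\nu_k$ the dilation of $\beta$ by $1/(1-\lambda_1)$. Then $\mathcal L(Y'+Z')=G(\mathcal L(X))$. In particular, a bound on the density of $\alpha$ also bounds that of $Y'+Z'$. For $d>4$ we multiply all measures by a fixed Gaussian in the remaining coordinates. It therefore suffices to construct an orbit of $\Gamma$.

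Given a function $S$, which we call a *price*, the *loss* of $\omega$ at $y$ is
$$\ell_S(\omega,y)=\tfrac12\|y-Y\|^2+S(y)-Z\cdot y.$$
Up to a term independent of $y$, this is $\psi(y)-X\cdot y$, with $\psi=S+\frac12\|\cdot\|^2$. We need the following standard facts; for the first two, see [12, Chapter 5]. They also apply to the second coordinate, whose price we denote by $\tilde S$.

- **(F1)** Suppose that a map sends $\gamma$ to $\alpha$, and sends each particle to a minimizer of its loss on a fixed set carrying $\alpha$. Then it is the map $\omega\mapsto Y'$, by cyclical monotonicity. We call $S$ an *equilibrium price*. For compact supports there is one with $\psi$ convex on $\mathbb R^4$, Lipschitz with constant $\sup\|X\|$, and $X\in\partial\psi(Y')$.
- **(F2)** Weak limits of optimal plans supported in a fixed compact set are optimal. Up to constants, the potentials $\psi$ converge uniformly on each convex body in whose interior the limiting target has a positive density. Indeed, they are equicontinuous, and the limiting plan determines the gradient of any limit there.
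- **(F3)** If $S$ is convex on a compact convex set, the minimizer of the loss there is a $1$-Lipschitz function of $X$. It moves by at most $2\zeta$ if $S$ is changed by a constant plus a function bounded by $\zeta^2$.

We also use an elementary fact about network flows. If a finite directed graph has positive arc weights, with equal incoming and outgoing weight at each vertex, then every arc lies on a directed cycle.

**Lemma 2.2.** *Let $\beta$ be carried by finitely many disjoint sets $D^i$. Suppose there are numbers $p_i$ such that every particle with $Z\in D^i$ satisfies*
$$X\cdot z-p_i>X\cdot z'-p_j\qquad(z\in D^i,\ z'\in D^j,\ j\ne i).$$
*Then $Z$ and $Z'$ lie in the same set.*

**Proof.** Otherwise the transfers between the sets contain a cycle. Choose a particle on each of its arcs, and give it the destination of the preceding one. This strictly increases $\sum X\cdot Z'$, contradicting cyclical monotonicity. $\Box$

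## 3. A family of fixed points.

Put $q=p+1$, $L=10^5q$, $\theta=10^{-3}$ and $\Diamond=\{|y_1|+2|y_2|\le1\}\subset\mathbb R^2$. For $1\le a\le2q$, define
$$C_a=(\Diamond+aLe_1)\times[-h,0]^2,\qquad D_\pm=[-h,h]\times\big(\pm[2-h,2]\big)\times[-h,0]^2.$$
The $C_a$ are the *containers*. A particle with $Z\in D_b$ has *type* $b$.

Let $\alpha_0$ give mass one to each container, distributed as the product of a fixed density on $\Diamond$ and a density on the square. Let $\beta_0$ give mass $q$ to each $D_b$, distributed as a product of three probability densities. The first of these is bounded by $1/h$, and the last is the same density on the square. All factors are smooth on the whole space and positive inside their supports. Both measures are invariant under reflection of the second coordinate.

We choose $h$ so that $100qLh\le\theta$ and the part of $\Diamond$ above height $\frac12-10h$ has mass less than $\frac14$. All positions $Y$ will lie in $\Omega=\{0\le y_1\le(2q+1)L,\ \|\hat y\|\le1\}$, where
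$$z\cdot y\le2|y_2|+\theta\qquad(z\in D_\pm).\tag{2}$$

Let $K$ bound the density of $\alpha_0$. Let $\mathcal K$ be the compact set of states with marginals $\alpha_0,\beta_0$ such that $X$ has density at most $K$ and
$$\gamma(C_{2i-1}\times D_+)=\tfrac12+m_i,\qquad\gamma(C_{2i}\times D_+)=\tfrac12-m_i$$
for some $m=m(\gamma)\in[-\frac14,\frac14]^q$. Every such $m$ occurs: take a product measure on each $C_a\times D_b$.

The map $\Gamma$ is continuous on $\mathcal K$. It preserves types, by Lemma 2.2 with $p_\pm=0$. It also preserves containers, since two particles crossing a gap in opposite directions would violate monotonicity. Hence it preserves $\mathcal K$ and $m$.

**Proposition 3.1.** *For each $m$ there is exactly one fixed point $\gamma_m\in\mathcal K$ with parameter $m$. It depends continuously on $m$, and $\Gamma^n\gamma\to\gamma_{m(\gamma)}$ for all $\gamma\in\mathcal K$. Its prices $S,\tilde S$ are convex on each $C_a$ and $D_b$, respectively.*

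*With $U_b(y)=\max_{z\in D_b}(y\cdot z-\tilde S(z))$, there are constants $c_{ab}$ such that $S=\max_b(U_b+c_{ab})$ on $C_a$. The function*
$$H(y,z)=S(y)+\tilde S(z)-y\cdot z-c_{ab}\quad\text{on }C_a\times D_b$$
*is nonnegative, and $\gamma_m$ is the only state in $\mathcal K$ carried by $\{H=0\}$.*

**Proof.** With $X'=Y'+Z'$, one step increases $\int y\cdot z\,d\gamma$ by
$$\tfrac12\int\|X'-X\|^2d\gamma+\int X\cdot(Y'-Y)\,d\gamma+\int X\cdot(Z'-Z)\,d\gamma.$$
Each term is nonnegative, and by uniqueness of optimal maps the sum vanishes only at fixed points. So all limit points of an orbit are fixed.

Consider a fixed point. There $X=\nabla\psi(Y)$, and $Z=X-Y$ is a monotone function of $X$. Consequently, the Alexandrov Hessian $A$ of $\psi$ satisfies $A(A-Id)\ge0$ almost everywhere in $C_a$. Since $X$ has a density, $A$ is almost everywhere nonsingular [4, Lemma 5.5.3]. Hence $A\ge Id$. The singular part of the Hessian of $\psi$ is nonnegative [8, Chapter 6], so $S$ is convex on $C_a$. The same argument applies to $\tilde S$.

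We now have $Z=\nabla S(Y)$ and $Y=\nabla\tilde S(Z)$. It follows that $\nabla S=\nabla U_b$ almost everywhere on $C_{ab}=\{y\in\operatorname{int}C_a:\nabla S(y)\in D_b\}$.

Consider the cone $\mathcal C=\{x:x_2>\|x\|/4\}$. It satisfies
$$(z-z')\cdot x>0\qquad(x\in\mathcal C,\ z\in D_+,\ z'\in D_-).\tag{3}$$
Let $y\in C_{a+}$. By monotonicity, almost all of the convex set $O_y=(y+\mathcal C)\cap\operatorname{int}C_a$ lies in $C_{a+}$. Thus $S-U_+$ is constant on $O_y$.

The closure of each $O_y$ meets the top face $\{y_2=\frac12\}$ of $C_a$. Since $C_{a+}$ has mass at least $\frac14$, it contains a point $y^0$ of height at most $\frac12-10h$, and $y^0+\mathcal C$ contains the whole top face. Therefore every $O_y$ meets $O_{y^0}$, and all the constants equal a single number $c_{a+}$. By (3), $S-U_+$ is nonincreasing in the directions of $\mathcal C$, so it is at least $c_{a+}$ throughout $C_a$.

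The case $b=-$ is symmetric. This proves the formula for $S$ and shows that $H\ge0$, with equality on the support.

At almost every $y$, the equation $H(y,z)=0$ forces $z=\nabla S(y)$. So our fixed point is the only state carried by $\{H=0\}$. It is therefore the unique maximizer of $\int y\cdot z\,d\gamma$ among states with parameter $m$. Uniqueness of the fixed point follows, and compactness gives convergence and continuity. $\Box$

The map $\Gamma$ preserves products of a planar coupling with the identity coupling on the square. Hence $\gamma_m$ is such a product, and
$$S(y)=S(\bar y)+\tfrac12\|\hat y\|^2,\quad\tilde S(z)=\tilde S(\bar z)+\tfrac12\|\hat z\|^2,\quad H(y,z)=H(\bar y,\bar z)+\tfrac12\|\hat y-\hat z\|^2.\tag{4}$$

Normalize the prices by $\tilde S(\pm2e_2)=0$ and $c_{a+}+c_{a-}=0$. The choice of $h$ gives $|\tilde S|\le\theta$ and $\pm2y_2\le U_\pm(y)\le2|y_2|+\theta$ on $\Omega$. The $c_{ab}$ are continuous in $m$ by (F2), and vanish at $m=0$ by symmetry. We fix an open ball $\mathcal M$ around $0$ on which $|c_{ab}|\le\theta$.

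**Corollary 3.2.** *The function $F(m)=-\int y\cdot z\,d\gamma_m$ is $C^1$ on $\mathcal M$, with*
$$\partial_iF=c_{2i-1,+}-c_{2i-1,-}-c_{2i,+}+c_{2i,-}.$$
*Moreover, $\nabla F(m)\cdot m>0$ for $m\ne0$.*

**Proof.** Let $c(m)$ be the vector on the right. Integrating the function $H$ of $\gamma_m$ against $\gamma_{m'}$ gives $F(m')>F(m)+c(m)\cdot(m'-m)$ for $m'\ne m$. Both claims follow, since $c$ is continuous and $c(0)=0$. $\Box$

Until the end of Section 5 we fix $m^*\in\mathcal M$. The symbols $S,\tilde S,U_b,c_{ab},H$ refer to $\gamma_{m^*}$. For $\omega\in C_a\times D_b$, let $\Pi\omega$ be the pair of minimizers of its two losses, over $C_a$ and over $D_b$.

**Lemma 3.3.** *Given $\rho>0$, for every small enough $\zeta>0$ there are $\eta,\tau>0$ with the following properties. Write*
$$\mathcal N=\Big\{\gamma\in\mathcal K:\|m(\gamma)-m^*\|\le\tau,\ \int Hd\gamma\le\eta\Big\}.$$

*a) If $\omega,\omega'\in C_a\times D_b$ and $\|\omega'-\Pi\omega\|\le3\zeta$, then $H(\omega')\le\max(\rho,H(\omega)-\zeta)$.*

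*b) Let $\gamma\in\mathcal N$. Up to a constant on each $C_a$ and $D_b$, its prices differ from $S,\tilde S$ by less than $\zeta^2$. Every point of $\operatorname{supp}\gamma_{m^*}$ is at distance less than $\zeta$ from $\operatorname{supp}\gamma$. Also, $\int H\,d\Gamma\gamma<\eta$.*

*c) If $\gamma\in\mathcal K$ and $\|m(\gamma)-m^*\|\le\tau$, then for all large $n$ the state $\Gamma^n\gamma$ belongs to $\mathcal N$ and is carried by $\{H\le\rho\}$.*

**Proof.** Strong convexity of the losses gives $H(\Pi\omega)\le H(\omega)-\frac12\|\Pi\omega-\omega\|^2$.

Suppose that $\Pi(y,z)=(y,z)$, with $b=+$, say. By convexity, $H(y,z)=S(y)-U_+(y)-c_{a+}$, and $y$ minimizes $w\mapsto S(w)-z\cdot w$ on $C_a$. If $H(y,z)>0$, then $S=U_-+c_{a-}$ near $y$. By (3), moving towards the top face would then contradict minimality. Hence $H\circ\Pi<H$ wherever $H>0$, and a) follows by compactness.

By (F2), the first two properties in b) hold on an open neighbourhood $\mathcal U$ of $\gamma_{m^*}$. Among states with parameter $m^*$, the integral $\int Hd\gamma$ vanishes only at $\gamma_{m^*}$ and strictly decreases under $\Gamma$ elsewhere. So, for small $\eta$ and $\tau=0$, the set $\mathcal N$ lies in the open set $\mathcal U\cap\{\int H\,d\Gamma\gamma<\eta\}$. By compactness, this persists for small $\tau>0$.

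Finally, decrease $\tau$ so that $\int Hd\gamma_m<\eta$ for $\|m-m^*\|\le\tau$. Then c) follows from Proposition 3.1, (F3), a) and b). $\Box$

The next lemma locates the points where mass will leave and enter the containers.

**Lemma 3.4.** *For odd $a$ there are planar points $z^*\in D_+$, $o$ on the upper right edge of $\Diamond+aLe_1$, and $o'$ on the upper left edge of $\Diamond+(a+1)Le_1$, such that $(o,z^*)$ and $(o',z^*)$ belong to $\operatorname{supp}\gamma_{m^*}$. Moreover,*
$$U_+(y)=y\cdot z^*-\tilde S(z^*)\quad\text{on }\Sigma=[o,o']+\mathbb R_+e_2.$$
*The analogous statement holds for type $-$, with lower edges and a downward half-strip.*

**Proof.** By the product structure we can work in the plane. Let $I_a$ be the closed set of points of $D_+$ paired, in the support, with a point of $C_a$. These sets cover $D_+$, and each has mass at least $\frac14$. Convexity of $\tilde S$ gives
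$$z_1\le z_1'+|z_2-z_2'|/(L-2)\qquad(z\in I_a,\ z'\in I_{a'},\ a<a').$$

Suppose that some $I_a$ misses the top edge of $D_+$. For $z\in I_a$, the point of that edge above $z$ lies in another $I_{a'}$. Then $z_1$ is within $h/(L-2)$ of the largest or the smallest first coordinate of $I_a$. The mass of $I_a$ is thus at most $2q/(L-2)<\frac14$, a contradiction.

The traces of the $I_a$ on the top edge are therefore nonempty, closed and ordered, so consecutive ones meet. Take $z^*$ in the intersection, with partners $o\in C_a$ and $o'\in C_{a+1}$. The formula for $U_+$ holds at $o$ and $o'$. It extends to $\Sigma$ by convexity, because $z^*$ has maximal height.

Suppose that $o$ is not on the upper right edge. Then the directions $(1,s)$ enter the container from $o$, either for all $s\in(\frac13,\frac12)$ or for all $s>\frac12$. They lie in $\mathcal C$ and point into $\Sigma$. By (3), $S=U_++c_{a+}$ along them, so $\nabla S=z^*$ on an open set. This is impossible, since the planar marginal of $\beta_0$ has no atoms. The argument for $o'$ is the same. $\Box$

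## 4. Routes between containers.

Fix $u\in\mathbb Z^q$ with $\nabla F(m^*)\cdot u<0$. If $u_i>0$, we use $u_i$ routes of type $+$ from $C_{2i}$ to $C_{2i-1}$, and $u_i$ routes of type $-$ in the opposite direction. If $u_i<0$, we use $|u_i|$ of each, with directions reversed. Sending equal masses along all $r=2\sum|u_i|$ routes moves $m$ in the direction $u$.

If route $i$ has type $b$ and goes from $C_a$ to $C_{a'}$, put $\sigma_i=c_{ab}-c_{a'b}$. By Corollary 3.2, the mean of these numbers is
$$\sigma=-\nabla F(m^*)\cdot u/r\in(0,2\theta].$$

The routes of type $+$ between two containers lie on a ladder in the half-strip of Lemma 3.4. Its left side is the polygon with vertices
$$A_0=o,\qquad A_n=o+(2,2n+2)\ \ (n\text{ odd}),\qquad A_n=o+(1,2n+2)\ \ (n\ge2\text{ even}).$$
Its right side has vertices $A_n'$, defined from $o'$ with the horizontal offsets reversed. The $j$th route of the ladder climbs one side, crosses the rung $[A_{2j-1},A'_{2j-1}]$ and descends the other side. Routes of type $-$ use downward ladders.

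We regard each container as a single vertex of the resulting graph. Edges with no common vertex are at distance at least one, and so are a container and an edge not incident to it. Edges with a common vertex form an obtuse angle. The two edges at a container leave it along outer normals with negative inner product.

We subdivide the edges, and call the containers and the subdivision points *nodes*. Suppose that distinct nodes $P,Q$ are at distance less than one. Then they lie on the same edge or on adjacent edges. If $s_l$ are the lengths of the steps joining them, then
$$\operatorname{dist}(P,Q)^2\ge\sum_ls_l^2,\quad\text{strictly unless }P,Q\text{ are consecutive}.\tag{5}$$
This follows by expanding the square. For a path through a container, the additional cross terms are nonnegative because the edges are outer normals.

The subdivision includes the vertices and the points at one, two and three quarters of each rung. We require that all routes reach these three points after the same numbers $n_1<n_2<n_3$ of steps, and have the same total number $T$ of steps. Writing a route as $y^0,\dots,y^T$, we also require, for a small $\kappa>0$,
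$$\sum_{n=1}^T\Delta_n=\sigma,\qquad\Delta_n=\tfrac12\|y^n-y^{n-1}\|^2+\kappa.$$

To achieve this, reserve an interval of length $\sqrt{3\sigma}$ on each rung, to be cut at a single point. Subdivide the rest so finely that its half squared steps add up to less than $\sigma/4$ on each route. Add points on the rungs to equalize the counts. The reserved interval can contribute any value in $(3\sigma/4,3\sigma/2)$. Its cut point can therefore be chosen as required, continuously in $\kappa\ge0$ near $0$.

Number the routes cyclically so that the partial sums of $\sigma_i-\sigma$ stay in $[-4\theta,4\theta]$. It suffices to choose at each stage a term whose sign is opposite to that of the current sum. Then choose
$$\pi_i\in[3\kappa,3\kappa+8\theta]\quad\text{with}\quad\pi_{i+1}-\pi_i=\sigma_i-\sigma.$$

Route $i$ has a *stop* at each $y^n$, $0<n<T$. The stops are divided into $r$ families, called *wires*, and have the following *tariffs*:

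| Index | Wire | Tariff |
|---|---|---|
| $n\le n_2$ | $i$ | $U_b(y^n)+c_{ab}-\sum_{l\le n}\Delta_l$ |
| $n>n_2$ | $i+1$ | $U_b(y^n)+c_{a'b}+\sum_{l>n}\Delta_l$ |

Routes sharing a node reach it with the same index, and their stops there have the same tariff.

The price of a stop is its tariff plus a *surcharge* depending on its wire and on a *phase* $n\in\{1,\dots,T-1\}$. The surcharge of wire $i$ is $\pi_i$ for $n_1\le n\le n_3$, and $3\kappa$ in the other phases $n<T-1$. In phase $T-1$ it is either $\kappa$ for all wires or $3\kappa/2$ for all wires. Points of the containers keep the price $S$.

**Lemma 4.1.** *For small $\kappa>0$ and every phase $n$, the losses on the stops and containers satisfy the following.*

*a) For the particle $(y^n,z^*)$ of a route, the minimum is attained at all stops of the nodes that follow $y^n$ on some route. If $n=T-1$, it is attained at $y^T$. At all other stops and containers the loss is larger by at least $\kappa/2$.*

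*b) For a particle in $C_a\times D_b$ with $H=0$, the minimum is attained at $Y$. At all stops and other containers the loss is larger by at least $\kappa/2$, with one exception. When the surcharge is $\kappa$, the excess at the first stop of a route leaving $C_a$ is nonnegative, and vanishes exactly for that route's particle $(y^0,z^*)$.*

**Proof.** All prices are within $13\theta$ of $2|y_2|$, and the proposed minima are at most $14\theta$. By (2), we need only consider nodes at distance less than one.

For a particle of type $b$, call the price minus $U_b$ the *level*. On $C_a$ its minimum is $c_{ab}$. We have
$$\ell(\omega,y)+\tilde S(Z)\ge\tfrac12\|y-Y\|^2+\operatorname{level}(y),\tag{6}$$
with equality when $Z=z^*$ and $y\in\Sigma$.

Near the particle, the level drops by $\Delta_l$ from each stop of a route of type $b$ to the next. Indeed, if $n_1\le n\le n_3$, a particle as in a) is near its own rung only, and the choice of $\pi_i$ cancels the jump between the two tariff formulas. In the other phases it is far from these jumps, and all surcharges agree. In b), surcharges larger than $3\kappa$ only increase the losses in question, so we may replace them by $3\kappa$.

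On the edge of the opposite type $b'$ incident to $C_a$, relation (3) gives $U_{b'}+c_{ab'}>U_b+c_{ab}$ outside the container. The levels on that edge are therefore strictly higher than they would be for a route of type $b$.

It follows that the level drops by at most $\frac12\sum s_l^2+O(\kappa)$ along any relevant path. By (5), all nonconsecutive nodes have an excess bounded away from zero as $\kappa\to0$. So do preceding nodes, which have a higher level.

In a), moving to a following node improves on staying by $\kappa$, or by at least $\kappa$ when that node is a container. In b), the excess at a first stop is at least the surcharge minus $\kappa$. Equality requires the type of the route, $Y=y^0$, and equality in (6). The last condition forces $Z=z^*$ by (4), since $y^1$ is interior to $\Sigma$. $\Box$

Fix such a $\kappa<\theta/3$, and put $J=2q+2r$. We choose the following tolerances in order.

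1. Take $\xi>0$ less than a quarter of every step length and of every distance from a stop to the boundary of its half-strip. We also require that moving a particle by $2\xi$ changes its losses on the stops and containers by less than $\kappa/20$.
2. Take $\delta>0$ with $1000J^2\delta<\kappa$ and the following property. With surcharge $\kappa$, if a particle has $H\le\delta$ and its loss at a first stop exceeds the minimum over its container by at most $10J\delta$, then it is within $\xi/2$ of $(y^0,z^*)$. This is possible by compactness.
3. Take $\rho\in(0,\delta]$ so that particles with $H\le\rho$ satisfy the inequalities of Lemma 4.1 b) up to an error $\delta/2$.
4. Take $\zeta$ sufficiently small in terms of these choices, and then $\eta,\tau$ from Lemma 3.3.

All these numbers depend only on $m^*$ and $u$. In particular, $\tau$ does not depend on any choice made in the next section.

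## 5. Construction of a pump.

Let $m,m'$ lie within $\tau$ of $m^*$, with $m'-m$ a positive multiple of $u$. Let $N\ge2$ be an integer. We add components to both marginals that will take the reservoir from $m$ to $m'$, starting at time $N-1$. Finitely many other pumps may already have been built.

Each wire becomes part of the support of $\alpha$ and receives two new types of particles. Its *filler* enforces the tariffs. Its *timer* starts and stops the pump.

For wire $i$, let $C_a$ be the container from which route $i$ starts. Put $e=-e_1$ if $a$ is odd and $e=e_1$ otherwise, and let $v=aLe_1+e$ be the outer vertex of $C_a$. For parameters $t,R',P,R>0$ of this wire, set
$$\phi=(3t,-9t^2),\quad\phi'=(t,-t^2),\quad z^{\rm t}=\big(10^4e,\ R'(2t,1)\big),\quad z^{\rm f}=\big(0,\ R(4t,1)\big).$$

We give the route stops of the wire the transversal part $\phi$. We add *timer stops* $(v+d_ne_2,\phi')$, with tariffs $S(v)+R't^2+l_n$, where

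| $n$ | $-2$ | $-1$ | $1$ | $2\le n\le N$ |
|---|---|---|---|---|
| $d_n$ | $-40$ | $-20$ | $20$ | $38+n$ |
| $l_n$ | $-600$ | $-200-2\kappa$ | $400$ | $599+n$ |

The index $n=0$, with $d_0=0$, stands for $v$.

Each stop $y$ is replaced by a *site*, the closed ball of radius $\chi$ with centre
$$y-(P-\text{tariff})\,z^{\rm f}/\|z^{\rm f}\|^2.$$
The site of timer stop $-1$ is the *outlet*. We also add a *plate*: the product of a planar rectangle in $\Omega$, containing the planar parts of all the stops in its interior, with the closed $\chi$-neighbourhood of $[\phi,\phi']$.

From now on, the wire is the union of its plate and sites. We extend $S$ to it by
$$S(y)=P+z^{\rm f}\cdot y-3Rt^2.$$
At the centre of each site, this equals the tariff.

The parameters are chosen as follows. For $i=1,\dots,r$ in turn, take $t$ small, then $R'$ large, then $P$ larger than all tariffs. Each $t$ is at most one hundredth of all earlier ones, including those of earlier pumps. Next take the numbers $R$ large, one after another. Finally take $\chi$ small, so that all sites and plates are disjoint. We can arrange that the transversal part of each wire lies within $t^2/10$ of $[\phi,\phi']$, and that:

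- **(W1)** Each vector $z^{\rm t}$ or $z^{\rm f}$ is at least $100$ times as long as all earlier such vectors and all points of its wire and the containers. Its transversal coordinates exceed $10$.
- **(W2)** For $y$ in the wire and $y'$ in a container or another wire, $z^{\rm f}\cdot(y'-y)\le-Rt^2\le-P-200$.
- **(W3)** On the containers, the route sites and all other wires, $\hat z^{\rm t}\cdot\hat y\le1$.
- **(W4)** On timer sites and plates, $S(y)\ge2|y_2|+10^9$. On the wire's own plate, this also holds for $S(y)-\hat z^{\rm t}\cdot\hat y$.

For (W2), note that $(4t,1)\cdot\hat y$ equals $3t^2$ on $[\phi,\phi']$. It is nonpositive on the containers and earlier wires, and at most $t^2/5$ on later wires. For (W3), note that $(2t,1)\cdot\hat y$ is nonpositive on the containers, the earlier wires and the wire's own route sites. Later wires satisfy (W3) if their $t$ is small enough.

The plate receives mass $w$, the outlet $\varepsilon/M$, and every other site $2\varepsilon$. Here $M$ is a large integer, and $\varepsilon$ is determined by
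$$\tfrac12(M+1)\,\varepsilon\,u=m'-m.\tag{7}$$
To $\beta$ we add balls of radius $\chi'\le1$ around $z^{\rm t}$ and $z^{\rm f}$. The first has mass $\varepsilon$, and the second has the remaining mass of the wire. Particles with $Z$ in these balls form the timer and the filler, respectively. Each component has a fixed smooth density profile, positive in its interior. We take $w,\varepsilon$ small enough that the density of $\alpha$ remains at most $K$.

Particles of type $\pm$ are called *residents* when in a container, and *cargo* when in a site of a route of their type. By taking $t,1/R,\chi,\chi'$ small in the stated order, we ensure that replacing stops by sites changes the losses of residents, cargo and timers by less than $\zeta^2$.

As long as timers stay in their wires or containers, and fillers in their wires, Lemma 2.2 shows that **types are preserved**. We apply it with $p_\pm=0$, and with half the squared norm of the centre for each new ball. For timers and fillers, $X$ is within $2\%$ of the centre, and (W1) gives the required inequalities. For types $\pm$, the value in the particle's own set is at least $1.9|X_2|-1>0$, and in the opposite set it is negative. In a ball with centre $z$ it is at most $|X_2|+3qL(\|z\|+1)-\frac12\|z\|^2$, which is smaller.

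**Lemma 5.1.** *Let a price $S^\circ$ satisfy $S^\circ\ge2|y_2|-20$ on the containers and $-1\le S^\circ-S\le101$ on all wires.*

*a) The loss of a filler particle at any point outside its wire exceeds its loss at $Y$ by at least one.*

*b) Consider a timer particle in one of its timer sites or within $2\zeta$ of $v$. On its container, $\ell_{S^\circ}+Z\cdot v\ge\frac12(|Y_2|-\frac12)_+^2-21$. Outside that container and its own timer sites, $\ell_{S^\circ}+Z\cdot v\ge4000+|Y_2|$.*

**Proof.** Part a) follows from (W2). The error caused by $\|Z-z^{\rm f}\|\le1$ is absorbed, up to $\frac12$, by the quadratic term.

For b), put $s=(y-v)\cdot e$. On the timer's container, $s\le0$ and $|y_2|\le\frac12$, which gives the first bound. On the other containers and on all route sites, either $s\le-\frac12$ or $s\ge L/2$. There the first coordinate contributes at least $4900$. The second coordinate and the price together contribute at least
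$$\tfrac12(y_2-Y_2)^2+|y_2|-20\ge|Y_2|-21,$$
and (W3) controls the transversal part. On plates and on the timer sites of other wires, the first coordinate contributes at least $-10^8$, and we use (W3) and (W4). $\Box$

For a timer at stop $n$, the quantity $\ell+Z\cdot v-S(v)$ at its stop $n'$ is
$$\tfrac12(d_n-d_{n'})^2+l_{n'}+\text{surcharge}.\tag{8}$$
For $n=0,1$, its minimum over the container is $\frac12d_n^2$, attained exactly at $v$. This holds because $10^4e$ lies deep inside the planar normal cone at $v$, and $\hat X$ has positive coordinates. The minimizer is still $v$ for nearby particles.

With the surcharges of Section 4, comparison of these values gives the following preferences.

- From $n\ge1$ the best choice is $n-1$, with a margin of about $\frac12$ or more.
- From $n=-1$ or $n=-2$ the best choice is $-2$, with a larger margin.
- From $n=0$ only $v$ and the outlet compete. The loss at the outlet minus that at $v$ is the outlet's surcharge minus $2\kappa$.

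For $n\ne0,1$, these preferences also hold with surcharge $100$.

We can now describe the **schedule** of the pump. Fillers always occupy whatever part of their wire is otherwise free.

1. At time $0$ each timer is in its site $N$. It descends one stop per step and reaches site $1$ at time $N-1$.
2. In the next step, which has phase $T-1$, the timers enter their containers. Mass $\varepsilon$ of residents enters the first site of each route.
3. There follow $M$ rounds, each consisting of phases $1,\dots,T-1$. The cargo advances one node per step. In the last step of round $j$ it is delivered, mass $\varepsilon/M$ of each timer moves to its outlet, and each route loads mass $\varepsilon(1-j/M)$.
4. Timer mass in an outlet moves to site $-2$ in the following step, and stays there.

We call the steps in items 2 and 3 *active*, and all other steps *passive*. By (7), the active steps take the reservoir from $m$ to $m'$. Afterwards the containers again hold exactly the particles of types $\pm$.

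The *nominal price* of a step is $S$ plus the surcharges. In passive steps the surcharge is $100$. In active steps it is that of Section 4, where phase $T-1$ uses $\kappa$, except that the final active step uses $3\kappa/2$. At the end of each round, the outlets alone have a higher surcharge: $2\kappa$ for $j<M$, and $7\kappa/4$ for $j=M$.

For now we apply $\Gamma$ separately to *subsystems*. In an active step, the reservoir and the $r$ wires form one subsystem. In a passive step, each wire with its timer and filler is a subsystem. A state of a subsystem is *admissible* if its masses are distributed as in the schedule and, where applicable:

- For the residents, $X$ has density at most $K$, $H\le\rho$, and the integral of $H$ is at most $\eta$.
- Cargo at node $y^n$ has $\|Z-z^*\|\le\xi$. If $n\ge2$, it also has $\|\bar Z-z^*\|\le2\zeta$.
- Timers in a container have $\|Y-v\|\le2\zeta$.

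**Proposition 5.2.** *If $\chi'$, $w$ and $\varepsilon/w$ are small enough, then at every time $\Gamma$ maps admissible states of a subsystem to states admissible at the next time. Moreover, each such step has an equilibrium price within one of the nominal price.*

**Proof.** We treat an active step. A passive step is handled in the same way, omitting the containers, residents and cargo.

*Step 1: fillers stay in their wires.* Otherwise, take the last wire from which a filler particle leaves. This wire also receives a particle that is not its own filler, since its mass exceeds that of the filler. That particle is not a filler of a later wire, by our choice.

In the monotonicity inequality for these two particles, the term involving $z^{\rm f}$ is at most $-Rt^2$, by (W2). The remaining terms are bounded by quantities fixed before $R$. For large $R$ this is a contradiction.

Consequently, each wire receives exactly mass $\varepsilon$ of particles other than fillers. In particular, every site except the outlet receives some filler.

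*Step 2: the true price is nominal up to constants.* The *blocks* are the containers, the outlets, and the wires with their outlets removed. There are $J$ of them. Let $S^{\rm nom}$ be the nominal price, and $S^*$ an equilibrium price as in (F1). We claim that there are constants $g_B$ with
$$|S^*-S^{\rm nom}-g_B|\le\delta\quad\text{on each block }B.\tag{9}$$
We also claim the following.

- (i) On containers, the error in (9) is at most $\zeta^2$. The same holds for the second price on $D_\pm$.
- (ii) After the step, the integral of $H$ over the residents is less than $\eta$.
- (iii) If a wire is scheduled to load from a container, then $g_{\rm container}\le g_{\rm wire}+3\delta$.
- (iv) If an outlet has the same surcharge as its wire, then $g_{\rm wire}\le g_{\rm outlet}+3\delta$.

It suffices to prove these along a subsequence of any sequence of admissible states with $\chi',w,\varepsilon/w\to0$. The times may vary along the sequence. All supports lie in a fixed compact set, and we may assume that the residents converge to some $\gamma\in\mathcal N$. Claims (i) and (ii) then follow from (F2) and Lemma 3.3 b).

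By Step 1, the transport plan of a filler, divided by $w$, converges to the translation by $-z^{\rm f}$ onto its plate. By (F2), $S^*(y)-z^{\rm f}\cdot y$ therefore converges on the plate, after subtracting a constant, to zero.

Let $\epsilon_0$ be the largest distance from a point of a site to the plate. Our choices allow $\epsilon_0^2<\delta/10$. In the limit, filler particles on the plate stay where they are, so the normalized function is at least $-\epsilon_0^2/2-o(1)$ on all sites. A filler particle entering a site prefers it to the nearest point of the plate, so the function is at most $\epsilon_0^2/2+o(1)$ at its destination. The oscillation on each site is $O(\chi)$, by the Lipschitz bound in (F1). This proves (9) and (iv).

Finally, $\gamma$ gives positive mass to the $\zeta$-neighbourhood of each $(y^0,z^*)$. Hence some resident there stays in its container. In a loading step its nominal loss at the first site exceeds its minimum by at most $\delta$. Together with (9), this gives (iii).

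*Step 3: all moves are scheduled.* Divide the particles into *groups*: the residents of one container, the filler of one wire, the cargo at one node, and the part of one timer at one stop or in its container.

For each group, consider the blocks to which the schedule sends it. For cargo, these include all wires having a stop at a following node. There is an allocation $f^0(E,B)$ of the mass of each group $E$ that fills all blocks and is positive exactly on these scheduled pairs. Where routes merge, we obtain it by dividing each arriving group equally among the sites of the common node.

The *regret* of a particle at $y$ is its nominal loss at $y$ minus its least nominal loss. Lemmas 4.1 and 5.1, relations (2) and (8), and the choice of tolerances give three facts.

- The regret is at least $\kappa/5$ outside the scheduled blocks. For particles other than fillers, this holds on all parts of the wires except the scheduled sites.
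- Each cargo or timer particle has regret at most $\delta$ somewhere in each scheduled block.
- Each resident or filler has regret at most $\delta$ somewhere in its own container or wire block.

For cargo, the second fact uses $\|\bar Z-z^*\|\le2\zeta$ when $n\ge2$. When $n=1$, all its scheduled sites lie at the same node.

Suppose that a particle moves to $y\in B'$, and that $B$ is scheduled for its group. Optimality, (9), (iii) and (iv) give
$$g_{B'}-g_B\le6\delta-\operatorname{regret}(\omega,y).\tag{10}$$

Let $f(E,B')$ be the mass actually sent from $E$ to $B'$. Give the arc $B\to B'$ the weight
$$\sum_E\frac{f^0(E,B)f(E,B')}{\operatorname{mass}(E)}.$$
The incoming and outgoing weights at each block both equal its mass. So every arc of positive weight lies on a cycle of length at most $J$. Summing (10) around such cycles shows that every actual move has regret at most $6J\delta$. It also shows that $|g_B-g_{B'}|\le6J\delta$ on every arc.

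Thus only scheduled moves occur. Each outlet must be filled, and each wire holds mass $\varepsilon$ of particles other than fillers. These constraints force exactly the scheduled masses.

*Step 4: the new state is admissible.* By (i) and (F3), the new $Z'$ of a particle of type $\pm$ is within $2\zeta$ of its nominal minimizer. So is every new $Y'$ in a container. This gives the condition on timers. With Lemma 3.3 a), it gives $H\le\rho$ for residents that stay.

A newly loaded particle has regret at most $6J\delta$, so it was within $\xi/2$ of $(y^0,z^*)$. It therefore has the right type, and (F3) gives $\|Z'-z^*\|\le\xi/\sqrt2+2\zeta\le\xi$.

For cargo already on a route, $\bar X-z^*\in\Sigma$. Hence its nominal second coordinate has planar part exactly $z^*$. By (4), the transversal part is the projection of $\hat X/2$ onto the square, of norm at most $(\xi+5t)/2$. Both conditions on cargo follow.

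For delivered cargo, the two nominal minimizers have equal transversal parts. Their planar parts are within $3\zeta$ of $y^T$ and $z^*$. By (4), the new particle is within $10\zeta$ of a zero of $H$, so $H\le\rho$ for small $\zeta$. The integral bound is (ii), and the density bound was recalled in Section 2.

*Step 5: normalization of the price.* On each connected component of the graph in Step 3, subtract from $S^*$ the constant $g_B$ of one of its blocks. The resulting price is within $7J^2\delta$ of $S^{\rm nom}$.

All scheduled blocks of a particle lie in the component of its destination. On the other components its regret is at least $\kappa/5>20J^2\delta$. Its destination therefore still minimizes its loss, and the new price is an equilibrium price. $\Box$

## 6. Proof of Theorem 2.1.

We first choose the path of the reservoir. By Corollary 3.2, $\partial_qF>0$ at small positive multiples of $e_q$. Near such a point, $(m_1,\dots,m_p,F)$ are $C^1$ coordinates. Place a small homothetic copy $\Lambda'$ of $\Lambda$ in a slice $F=F_0$ of this chart.

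Since $\Lambda'$ is compact and connected, there is a smooth curve in $\mathbb R^p$ that stays near it and has it as its limit set. It suffices to follow finer and finer finite chains through $\Lambda'$. Let $(m_1,\dots,m_p)$ follow this curve while $F$ decreases to $F_0$ with strictly negative derivative.

Approximate the resulting curve in $\mathcal M$ by a polygon with rational vertices, with errors tending to zero. If the approximation is fine enough, each side has an integer direction $u$ such that $\nabla F\cdot u<0$ on the whole closed side. Cover each side by the open balls of radius $\tau(m^*,u)$ centred at its points $m^*$, and cut it into finitely many segments, each contained in one of them.

We obtain segments $[m^{j-1},m^j]$, $j\ge1$, each with data $(m^*,u)$ to which Section 5 applies. Their first $p$ coordinates accumulate exactly on $\Lambda'$. At this point all routes are fixed.

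Start the reservoir with parameter $m^0$, using a product measure on each $C_a\times D_b$. Suppose that the first $j-1$ pumps have been built. After their last active step, the reservoir evolves alone in $\mathcal K$ with parameter $m^{j-1}$. By Lemma 3.3 c), it is admissible for the $j$th pump at all sufficiently late times. Choose $N_j$ so that $N_j-1$ is such a time, and build the $j$th pump with $N=N_j$. At time $0$, give each of its timers half the measure of its site $N_j$, and use product couplings for the timers and fillers.

We fix $\chi'$, then take $w$ small, and finally take $M$ large. The contributions of the pump to $\alpha$, $\beta$ and the initial distribution of $X$ are combinations of finitely many fixed functions in $C_c^\infty$, with coefficients $O(w)$. We can thus make their masses and their first $j$ Schwartz seminorms smaller than $2^{-j}$. The three total densities then belong to the Schwartz class, and the total mass is at most $2q+1$.

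We must check that the separate evolutions of the subsystems form an orbit of $\Gamma$ for their union. Fix a time. On each passive wire, and on the active subsystem if there is one, use the price of Proposition 5.2. If no pump is active, use an equilibrium price of the reservoir that vanishes at the outer vertices. Its gradient on each container has norm at most $4.1$, so it is bounded there by $10$.

The combined price satisfies the assumptions of Lemma 5.1, and no particle prefers a point of another subsystem:

- A particle of type $\pm$ has loss at most $20$ at its destination. On a passive wire the price is at least $2|y_2|+90$, so by (2) its loss there exceeds $89$.
- A filler prefers its own wire, by Lemma 5.1 a).
- By (8), a timer has $\ell+Z\cdot v\le710+|Y_2|$ at its destination. By Lemma 5.1 b), it only remains to compare a passive timer's destination with its own container. For $n\ge2$, the two values are at most $702+n$ and at least $\frac12(37+n)^2-21$, respectively. For $n<0$, they are at most $-290$ and at least $-21$.

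By (F1), the combined first coordinates are optimal. For the second coordinates, Lemma 2.2 applies to every finite union of subsystems. Restrictions of optimal plans are optimal, so the optimal map of such a union is the union of the separate optimal maps. Cyclical monotonicity involves finitely many points at a time, and therefore passes to the countable union. We have constructed an orbit of $\Gamma$, and hence an orbit $\mu_n$ of $G$.

For a), take a continuous $f_i$ with values in $[0,1]$ and compact support in $\{\|\hat x\|\le1\}$, equal to one on $C_{2i-1}+D_+$ and to zero on the other sets $C_a+D_b$. It vanishes on timers and fillers, and the cargo mass tends to zero. Up to division by the total mass, $\int f_i\,d\mu_n$ equals $\frac12+m_i(n)+o(1)$, where $m(n)$ runs along the polygon with steps tending to zero. This proves a).

The map taking $X$ to $X'$ is the gradient of a convex function. Hence $\mathcal W_2^2(\mu_n,\mu_{n+1})$ is the mean squared displacement of $X$. In phase $1$, each cargo particle moves by at least half the shortest step of the routes. By (7), the squared steps during the activity of pump $j$ therefore add up to at least some $c_j>0$. This number depends only on the segment and its routes, which were fixed before any $N_j$.

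Choose $N_j$ so large that $a_n\le c_{j+1}$ for $n\ge N_j$. For $N_j\le n<N_{j+1}$, inequality (1) gives $V(\mu_n)-\lim_lV(\mu_l)\ge c_{j+1}\ge a_n$. This proves b).

Finally, at least $M/2$ rounds of pump $j$ carry mass at least $\varepsilon/2$ on each route. Each of them has a step with $\mathcal W_2^2\ge c_j'/M$, where $c_j'>0$ does not depend on $M$. Taking $M$ large makes $\frac M2(c_j'/M)^{s/2}\ge1$ for all $0<s\le2-1/j$. Summing over $j$ proves c). $\Box$

**Remark 6.1.** For $d=1$ the iteration reaches the barycenter in one step. Our construction uses two dimensions for the routes and two more to separate the wires, and it does not decide the cases $d=2,3$. It also requires $\|z^{\rm f}\|\to\infty$, infinitely many components and a specially chosen $\mu_0$. We make no claim about compact or connected supports, or about generic starting points.
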